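# A REJECTION-SAMPLING PROOF OF THE POISSON LIMIT FOR ADAPTIVE MONTE-CARLO SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calvin's adaptive Monte Carlo method runs a chain of searches, each sampling a shrinking ball around the best point of the one before. We give a short proof of his theorem that the rescaled observations of every search converge to a Poisson process near the minimizer. The hypotheses are the original ones: the objective is Borel with a unique interior minimizer, and the best of $n$ uniform points, however ties are broken, lies within $o(n^{-(1-\delta)/d})$ of the minimizer in probability. The proof is one coupling, which exhibits each adaptive search as a subsample of a much longer uniform search.

## 1 INTRODUCTION

Let $f$ be a real Borel function on the unit ball of $\mathbb R^d$, with a unique global minimizer $t^*$ lying in the interior. Calvin (1999a) approximates $t^*$ with a chain of $M$ processors, each storing one point. His main theorem says that, near $t^*$, the observations of each processor have the same Poisson limit as a uniform sample. For every processor after the first, that sample is larger than the actual number of observations by a polynomial factor.

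In this paper we construct the larger sample. A processor can draw its points by reading a stream of uniform points and rejecting those outside its current search ball. The ball nearly always covers a neighborhood of $t^*$, so the processor is unlikely to reject any point of the stream that matters. Both the Poisson limit and the accuracy of the best point are then inherited from uniform sampling. No limit theorem for dependent or non-identically distributed points is needed, and no regularity of $f$ is used.

The algorithm extends a univariate method of Calvin (1997). The plan of an induction along the chain, and the informal comparison with a larger uniform sample, appear in Calvin (1999a), which refers to the report Calvin (1999b) for the proof. Calvin (2010) is a later article on bounded-memory search. We have not been able to consult these last two works, and so make no line-by-line comparison with them. Rejection sampling is due to von Neumann (1951). A precedent for viewing an adaptive search as a subsequence of a uniform one is pure adaptive search, which consists of the records of uniform search; see Zabinsky and Smith (1992).

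Section 2 states the basic assumption and proves two lemmas on uniform sampling. Section 3 describes the algorithm and proves the theorem. Section 4, which the proof does not use, discusses alternative conventions for ties and for points outside the domain.

## 2 SIMPLE MONTE CARLO SEARCH

Write $B_r$ for the closed ball of radius $r$ about the origin, $|A|$ for Lebesgue measure, and $b_1=|B_1|$. Let $N^T$ be a Poisson process of unit intensity on $B_T$. A search ball may protrude from the domain, so we set $f=+\infty$ outside $B_1$.

Fix $\delta\in(0,1)$. Among $n$ independent uniform points of $B_1$, let $U_n^*$ be one with the least value of $f$. The basic assumption is that, however ties are broken,

$$
n^{(1-\delta)/d}\,\|U_n^*-t^*\|\xrightarrow{P}0. \tag{1}
$$

Calvin assumes (1) for every $\delta$. We need it only for the value used by the algorithm.

Now fix $R\ge1$ and $T>0$, and let $V_1,V_2,\ldots$ be independent and uniform on $B_R$. Let $c_n\to\infty$, and let $m=m_n$ be integers with

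$$
m\sim |B_R|\,c_n^d .
$$

Rank the $V_i$ by their function values, and among equal values prefer the point *farthest* from $t^*$. Almost surely this is a strict ranking. Let $J=J_n$ be the index of the best of $V_1,\ldots,V_m$.

**Lemma 1** *(a) The point process $\{c_n(V_i-t^*):i\le m\}$, restricted to $B_T$, converges in distribution to $N^T$.*

*(b) Under (1), $c_n^{1-\delta}\|V_J-t^*\|\xrightarrow{P}0$.*

**Proof.** Part (a) is the classical Poisson limit. Point processes on $B_T$ converge in distribution if their Laplace functionals $E\exp(-\int g\,dN)$ converge to that of the limit for every continuous $g\ge0$ (Daley and Vere-Jones 2008, Proposition 11.1.VIII). For large $n$, the functional here is

$$
\left(1-\frac{1}{|B_R|c_n^d}\int_{B_T}(1-e^{-g})\right)^{m}\longrightarrow\exp\left(-\int_{B_T}(1-e^{-g})\right),
$$

and the limit is the functional of $N^T$.

For (b), let $\nu$ count the points among $V_1,\ldots,V_m$ that lie in $B_1$. Then $\nu/c_n^d\xrightarrow{P}b_1$. Given $\nu=k\ge1$, the point $V_J$ is distributed as $U_k^*$ with the tie rule above, so (1) applies. ∎

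The second lemma says that it is harmless to discard a vanishing fraction of the sample, provided each point is discarded before it is seen.

**Lemma 2** *Let $L=L_n$ be a random subset of $\{1,\ldots,m\}$ with $E\,\#L=o(m)$. Suppose that for each $i$ the event $\{i\in L\}$ is independent of $(V_i,\ldots,V_m)$. Then, with probability tending to one, $L$ contains neither $J$ nor any $i$ with $\|V_i-t^*\|\le T/c_n$.*

**Proof.** By independence, the expected number of $i\in L$ with $\|V_i-t^*\|\le T/c_n$ is at most

$$
E\,\#L\cdot\frac{|B_T|}{|B_R|c_n^d}\longrightarrow0 .
$$

If $J=i$, then $V_i$ is the best of $V_i,\ldots,V_m$. The latter event is independent of $\{i\in L\}$ and, by symmetry, has probability $1/(m-i+1)$. Symmetry also makes $J$ uniform on $\{1,\ldots,m\}$. Hence, for $0<\epsilon<1$,

$$
P(J\in L)\le P\bigl(J>(1-\epsilon)m\bigr)+\sum_{i\le(1-\epsilon)m}\frac{P(i\in L)}{m-i+1}
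\le\epsilon+\frac1m+\frac{E\,\#L}{\epsilon m}.
$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

## 3 ADAPTIVE MONTE CARLO

Let $U_{j:n}$, for $1\le j\le M$ and $n\ge1$, be independent and uniform on $B_1$. Processor $j$ observes $f$ at $t_{j:1},t_{j:2},\ldots$, and $t_{j:n}^*$ denotes a best point among the first $n$ of these. The points and their scale factors are defined by

$$
t_{1:n}=U_{1:n},\qquad c_{1:n}=(n/b_1)^{1/d},
$$

and, for $1<j\le M$,

$$
t_{j:n}=t^*_{j-1:n}+c_{j-1:n}^{-(1-\delta)}U_{j:n},\qquad
c_{j:n}^d=\frac1{b_1}\sum_{k=1}^n c_{j-1:k}^{d(1-\delta)} .
$$

Ties may be settled by any measurable rule. Information passes only forward along the chain, so the sequence $(U_{j:n})_{n\ge1}$ is independent of processors $1,\ldots,j-1$.

We record two consequences of the definitions. First, $c_{j:n}$ increases with $n$, so every search ball lies in $B_R$, where $R=1+\sum_{j<M}c_{j:1}^{-(1-\delta)}$. Second, summing powers gives, by induction, constants $K_j>0$ such that

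$$
c_{j:n}^d\sim K_jn^{\gamma_j},\qquad \gamma_j=1+(1-\delta)+\cdots+(1-\delta)^{j-1}. \tag{2}
$$

In particular, $c_{j-1:n}=o(c_{j:n})$.

We can now state Calvin's theorem, together with the estimate that carries the induction.

**Theorem 1** *Fix an integer $M>1$, $T>0$ and $\delta\in(0,1)$, and assume (1). For Borel sets $A\subset B_T$ put*

$$
N_{j:n}^T(A)=\#\{k\le n:\ c_{j:n}(t_{j:k}-t^*)\in A\}.
$$

*Then for every $j\le M$, as $n\to\infty$, we have $N_{j:n}^T\xrightarrow{\mathcal D}N^T$ and*

$$
c_{j:n}^{1-\delta}\,\|t_{j:n}^*-t^*\|\xrightarrow{P}0. \tag{3}
$$

**Proof.** For $j=1$, the two claims are Lemma 1(a), applied on the unit ball with $m=n$, and assumption (1).

Let $j>1$, and suppose that (3) holds for $j-1$. Write $c_n=c_{j:n}$ and $r_k=c_{j-1:k}^{-(1-\delta)}$. The $k$th search ball of processor $j$ is $C_k=t_{j-1:k}^*+B_{r_k}$, and by definition $c_n^d=\sum_{k\le n}1/|C_k|$.

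*The coupling.* Take a stream $V_1,V_2,\ldots$ of independent uniform points of $B_R$, independent of the earlier processors. At step $k$, continue reading the stream until a point falls in $C_k$, and accept that point as $t_{j:k}$.

This is rejection sampling. Given the earlier processors, the accepted points are independent and uniform on the balls $C_k$, as the algorithm requires. Under the same conditioning, the numbers $G_k$ of points read at the successive steps are independent geometric variables with the nonrandom means $|B_R|/|C_k|$.

The first $n$ steps read $\tau_n=G_1+\cdots+G_n$ points. Since $EG_k=O(k^{\gamma_j-1})$ by (2),

$$
E\tau_n=|B_R|c_n^d,\qquad \operatorname{Var}\tau_n\le\sum_{k\le n}(EG_k)^2=O\bigl((E\tau_n)^2/n\bigr).
$$

Put $m=\lceil(1+n^{-1/4})E\tau_n\rceil$. Then $m\sim|B_R|c_n^d$, as in Section 2, and the variance bound gives

$$
P(\tau_n>m)\to0,\qquad E|m-\tau_n|=o(m). \tag{4}
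$$

*Few points are read at the wrong time.* Call step $k$ *good* if $\|t^*_{j-1:k}-t^*\|\le r_k/2$. By the induction hypothesis, the probability $\eta_k$ that it is not good tends to zero. Let

$$
L=\{i\le m:\ V_i\text{ is not read during a good step }k\le n\}.
$$

The step at which $V_i$ is read, and whether that step is good, are determined by the earlier processors and $V_1,\ldots,V_{i-1}$. Thus $\{i\in L\}$ is independent of $(V_i,\ldots,V_m)$. Moreover,

$$
E\,\#L\le E|m-\tau_n|+\sum_{k\le n}\eta_k\,EG_k=o(m), \tag{5}
$$

by (4) and because $\eta_k\to0$ while $\sum_{k\le n}EG_k\sim m\to\infty$. So Lemma 2 applies.

*The points that matter are accepted.* The radii $r_k$ decrease, so at each good step $k\le n$ the ball $C_k$ contains $D_n=t^*+B_{r_n/2}$. Therefore every $V_i\in D_n$ with $i\le m$ and $i\notin L$ is accepted by step $n$.

By (2), $c_n^{-(1-\delta)}=o(r_n)$. Hence $D_n$ contains $t^*+B_{T/c_n}$ for large $n$, and Lemma 1(b) gives $P(V_J\in D_n)\to1$. Together with (4) and Lemma 2, this shows that the following event has probability tending to one:

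> The observations $t_{j:1},\ldots,t_{j:n}$ form a subsequence of $V_1,\ldots,V_m$ that includes $V_J$ and every one of these $m$ points within distance $T/c_n$ of $t^*$.

On this event, $N_{j:n}^T$ equals the point process of Lemma 1(a). This proves the Poisson limit. On the same event $f(t_{j:n}^*)=f(V_J)$, and so $\|t_{j:n}^*-t^*\|\le\|V_J-t^*\|$, since $V_J$ is the farthest of the points with that value. Lemma 1(b) now gives (3) for $j$, which completes the induction. ∎

The coupling also transfers limit laws for the error. Suppose that, in addition to (1), $n^\alpha(f(U_n^*)-f(t^*))\xrightarrow{\mathcal D}Z$ for some $\alpha>0$. We have shown that $f(t_{j:n}^*)=f(V_J)$ with probability tending to one. Conditioning on $\nu$ as in Lemma 1(b) therefore gives

$$
(b_1c_{j:n}^d)^\alpha\bigl(f(t_{j:n}^*)-f(t^*)\bigr)\xrightarrow{\mathcal D}Z .
$$

In this sense $n$ observations of processor $j$ are worth $b_1c_{j:n}^d\sim b_1K_jn^{\gamma_j}$ uniform observations. The exponent $\gamma_j$ approaches $j$ as $\delta\to0$.

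## 4 TIES AND THE BOUNDARY

The value $+\infty$ outside $B_1$ was used only in Lemma 1(b), to place $V_J$ in $B_1$. It is enough that this happen with probability tending to one. The proof therefore covers every Borel extension of $f$ whose infimum outside $B_1$ exceeds the essential infimum of $f$ on $B_1$.

Calvin (1999a) allows arbitrary tie-breaking, and we have read (1) accordingly. The issue disappears if the level sets of $f$ in $B_1$ have measure zero. In general, one cannot assume (1) for one rule and run the algorithm with another. For example, let $f(t^*)=0$ and $f=1$ elsewhere on $B_1$. Then (1) holds when ties go to the point nearest $t^*$. But if processor 1 keeps its first point forever, then $N_{2:n}^T(B_T)\to0$ almost surely.

The usual rule in practice is to keep the earliest of the tied points. If the processors use this rule, *it suffices to assume (1) for this rule alone*. To see this, redefine $J$ as the earliest minimizing index. Lemma 1 is unchanged. The coupling preserves order, so $t_{j:n}^*=V_J$ on the event displayed in the proof. Only the claim $P(J\in L)\to0$ needs a new argument.

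Fix $\lambda>0$. For large $n$, choose a quantile $y=y_n$ with

$$
P(f(V_1)<y)\le\lambda/m\le p:=P(f(V_1)\le y),
$$

and let $\ell=\lceil\lambda/p\rceil\le m$. With probability at least $1-e^{-\lambda}$, one of $V_1,\ldots,V_\ell$ has value at most $y$. In that case either $f(V_J)<y$, or else $f(V_J)=y$ and $J\le\ell$. Since $\{i\in L\}$ is independent of $V_i$ and $p\le(\lambda+1)/\ell$,

$$
P(J\in L)\le e^{-\lambda}+\frac{\lambda}{m}\,E\,\#L+\frac{\lambda+1}{\ell}\,E\,\#(L\cap[1,\ell]). \tag{6}
$$

As $n\to\infty$, $y_n$ approaches the essential infimum $y_0$ of $f$ from above, so $p\to P(f(V_1)=y_0)$. This limit is zero, since otherwise $U_n^*$ would settle at the first sample point in $\{f=y_0\}$, contrary to (1). Thus $\ell\to\infty$.

Let $n'\le n$ be the least index with $m_{n'}\ge\ell$. Then $n'\to\infty$, $m_{n'}\sim\ell$ by (2), and $L_n\cap[1,\ell]\subset L_{n'}$. Applying (5) at $n$ and at $n'$ shows that the last two terms of (6) tend to zero. Letting $\lambda\to\infty$ finishes the argument.

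## REFERENCES

Calvin, J. M. 1997. Average performance of a class of adaptive algorithms for global optimization. *Annals of Applied Probability* 7: 711–730.

Calvin, J. M. 1999a. Polynomial acceleration of Monte-Carlo global search. In *Proceedings of the 1999 Winter Simulation Conference*, ed. P. A. Farrington, H. B. Nembhard, D. T. Sturrock, and G. W. Evans.

Calvin, J. M. 1999b. Adaptive Monte Carlo global search with bounded memory. New Jersey Institute of Technology, Computer and Information Science Report No. 99-5.

Calvin, J. M. 2010. Randomized algorithm for global optimization with bounded memory. *Mathematics and Computers in Simulation* 80: 1068–1081.

Daley, D. J., and Vere-Jones, D. 2008. *An Introduction to the Theory of Point Processes, Volume II*. 2nd ed. New York: Springer.

von Neumann, J. 1951. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12: 36–38.

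Zabinsky, Z. B., and Smith, R. L. 1992. Pure adaptive search in global optimization. *Mathematical Programming* 53: 323–338.
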